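# THE HAMILTONIAN INCLUSION WITHOUT CONVEXITY: A SHORT PROOF FOR SUMMABLE RADII AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Ioffe asserts that strong local minima for pseudo-Lipschitz differential inclusions, possibly nonconvex and unbounded, satisfy Clarke's Hamiltonian inclusion, provided convexification commutes with truncation by a ball around the optimal velocity. We give a short direct proof when the radius of the ball is a summable function of time. The printed statement does not mention summability, and we show by an example that it is false without it.

## 1 Introduction

The subject of this note is the Hamiltonian necessary condition for the problem

$$\begin{array}{ll}\textit{minimize} & l(x(0),x(1)),\\ \textit{s.t.} & \dot x\in F(t,x),\quad (x(0),x(1))\in S,\end{array}\tag{1}$$

in which the sets $F(t,x)\subset\mathbb R^n$ need be neither convex nor bounded. Theorem 1 of Ioffe [9] states that the condition holds at every strong local minimum, under a pseudo-Lipschitz assumption and a structural assumption $(\mathbf A_6)$. The latter involves two radii that depend on $t$, and nothing is said about how they depend on it.

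This dependence matters, so there are two results.

* If the smaller radius is summable, the theorem is true and has a short proof (§4). The proof uses one penalty functional and one sequence of approximate minimizers. It needs no relaxation theorem, no dualization theorem and no earlier necessary condition from control theory or the calculus of variations.
* If the radii are unrestricted, the theorem is false, even for a global minimum and for sets $F(t,x)$ with at most three points (§5).

Thus we add one hypothesis to the printed statement and prove that it cannot be omitted. If the radii in [9] are understood to be constant or summable, §4 proves that theorem in full.

The assumptions are listed in §2 and earlier work is reviewed in §3. In §6 we say what is not covered.

## 2 Notation and assumptions

We keep the notation of [9]. Thus $(x|y)$ is the inner product, $B$ is the closed unit ball, $B(x,r)=x+rB$, $d(x,Q)$ is the distance, $I_S$ is the indicator of $S$, and conv is the *closed* convex hull. The symbols $\partial$ and $N(S,x)$ stand for the limiting subdifferential and normal cone, which are limits of proximal ones. We put $a_+=\max\{a,0\}$ and

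$$\mathcal H_t(x,p)=\sup\{(p|v):\ v\in F(t,x)\}.$$

Since $\mathcal H_t$ may be infinite, we need the general definition of Clarke's gradient [4, §2.4]. A vector $h$ is *Clarke tangent* to a set $E$ at $z$ if, whenever $E\ni z_j\to z$ and $0<s_j\to0$, there are $h_j\to h$ with $z_j+s_jh_j\in E$. The closed convex set $\partial_cf(z)$ consists of all $\zeta$ such that $(\zeta|h)\le c$ for every $(h,c)$ Clarke tangent to the epigraph of $f$ at $(z,f(z))$. It equals $\operatorname{conv}\partial f(z)$ when $f$ is Lipschitz near $z$.

Let $x_*$ be an admissible trajectory. The assumptions, numbered as in [9], are these.

$(\mathbf A_1)$ $l$ is Lipschitz near $(x_*(0),x_*(1))$.

$(\mathbf A_2)$ $S$ is closed.

$(\mathbf A_3)$ Each $F(t,\cdot)$ has closed graph, and $d(v,F(\cdot,x))$ is measurable for all $x,v$.

$(\mathbf A_4)$ For some $\varepsilon,\beta>0$ and some positive summable $k$,
$$F(t,x)\cap B(\dot x_*(t),N)\subset F(t,x')+(k(t)+\beta N)\|x-x'\|B$$
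for all $N>0$ and all $x,x'$ at distance less than $\varepsilon$ from $x_*(t)$.

$(\mathbf A_6)$ For almost every $t$, some $\delta(t),R(t)>0$ satisfy
$$\operatorname{conv}F(t,x)\cap B(\dot x_*(t),\delta(t))=\operatorname{conv}\big(F(t,x)\cap B(\dot x_*(t),R(t))\big).$$

The range of $x$ in $(\mathbf A_6)$ is not specified in [9]. We require the identity only in a neighborhood of $x_*(t)$, which may depend on $t$.

One radius is enough. If $R\ge\delta$, the identity puts $F(t,x)\cap B(\dot x_*,R)$ inside $B(\dot x_*,\delta)$. If $R<\delta$, it puts $\operatorname{conv}F(t,x)\cap B(\dot x_*,\delta)$ inside $B(\dot x_*,R)$. In both cases $r=\min\{\delta,R\}$ satisfies

$$\operatorname{conv}F(t,x)\cap B(\dot x_*(t),r(t))=\operatorname{conv}\big(F(t,x)\cap B(\dot x_*(t),r(t))\big).\tag{2}$$

Besides the theorems of Arzelà–Ascoli, Fatou and Mazur, we use three textbook facts.

**(F1)** If $S\subset\mathbb R^m$ is closed and $f$ is Lipschitz near $x\in S$, then $\partial(f+I_S)(x)\subset\partial f(x)+N(S,x)$. Near $x$, the map $\partial f$ is bounded, and both $\partial f$ and $N(S,\cdot)$ have closed graphs [16, Chs. 4, 5].

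**(F2)** A Lebesgue $\times$ Borel measurable subset of $[0,1]\times\mathbb R^m$ has a measurable projection on $[0,1]$, and a measurable selection defined on that projection [16, Ch. 2].

**(F3)** If a convex set $C\subset\mathbb R^n$ meets the interior of $rB$, then for every $\pi$ there is a $q$ with $\sup_{C\cap rB}(\pi|\cdot)=\sup_C(q|\cdot)+r\|\pi-q\|$ [13, Corollary 16.4.1].

## 3 The Hamiltonian inclusion: a brief overview

We seek $\lambda\ge0$ and an absolutely continuous $p$ satisfying

(a) $\lambda+\|p\|_\infty=1$;

(b) $(p(0),-p(1))\in\lambda\partial l(x_*(0),x_*(1))+N(S,(x_*(0),x_*(1)))$;

(c) $(p(t)|\dot x_*(t))=\mathcal H_t(x_*(t),p(t))$ a.e.;

and the *Hamiltonian inclusion*

$$(-\dot p(t),\dot x_*(t))\in\partial_c\mathcal H_t(x_*(t),p(t))\quad\text{a.e.}\tag{3}$$

For integrably bounded and integrably Lipschitz $F$, Clarke obtained these conditions first in the convex case [3]. He later obtained them without convexity, for strong minima [6], by bringing in Stegall's variational principle [14]. Vinter [17] returned to the nonconvex case and showed that (3) can fail at a $W^{1,1}$-local minimum. Ioffe [10] has given a further treatment of unbounded inclusions. I did not have the texts of [6, 10, 17] at hand, so the detailed comparison below is with [9] only.

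The argument sketched in [9] separates a regular case from a singular one. In the singular case it applies Stegall's principle and relaxes the perturbed problems. It then invokes the nonsmooth Euler and Weierstrass conditions of [8, 11] and a dualization theorem, and ends with two successive limits.

Of these steps we keep only Stegall's principle, whose use here is Clarke's idea, and we prove the case we need. That proof is the Borwein–Preiss iteration [1], applied after subtracting a squared norm as in [7, Ch. 1]. Two other devices are borrowed. Decoupling the state from the argument of $F$ goes back to Clarke [5, 6]. The square-root penalty, which normalizes the multipliers, is familiar from proofs of the maximum principle by Ekeland's principle; see [12]. What replaces relaxation, the Euler condition and dualization is the pair of inequalities (11) and (12) below.

## 4 Summable radii: a direct proof

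**Theorem 1.** *Assume $(\mathbf A_1)$–$(\mathbf A_4)$ and $(\mathbf A_6)$, with $r=\min\{\delta,R\}$ summable. If $x_*$ is a local minimum in (1) for the uniform norm, then some $\lambda\ge0$ and absolutely continuous $p$ satisfy* (a)–(c) *and* (3).

This includes Clarke's case $F(t,x)\subset k(t)B$, where $r=2k$ will do. It also includes unbounded convex-valued $F$, where $r=1$ will do.

**Lemma 1** (Stegall). *Let $W$ be a nonempty closed bounded set in a Hilbert space, let $f$ be continuous and bounded below on $W$, and let $\eta>0$. Then $f-(u|\cdot)$ attains its minimum on $W$ for some $u\in\eta\operatorname{conv}W$.*

*Proof.* Put $f_0=f-\frac\eta2\|\cdot\|^2$. For $m\ge1$ choose $w_m\in W$ with $f_{m-1}(w_m)\le\inf_Wf_{m-1}+8^{-m}$, and put $f_m=f_{m-1}+\eta2^{-m-1}\|\cdot-w_m\|^2$. Then
$$f_m(w_{m+1})\le f_m(w_m)+8^{-m}=f_{m-1}(w_m)+8^{-m}\le f_{m-1}(w_{m+1})+2\cdot8^{-m}.$$
Hence $\eta\|w_{m+1}-w_m\|^2\le4^{1-m}$, and $(w_m)$ converges. The functions $f_m$ converge uniformly on $W$ to $f-(u|\cdot)+\text{const}$, where $u=\eta\sum2^{-m}w_m$. So $\lim w_m$ minimizes this function. ∎

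**Proof of Theorem 1.** By translation we may assume $x_*=0$ and $l(0)=0$. Take $\int_0^t\gamma(1+k+r)$ as the new time, with the constant $\gamma$ chosen to keep the interval $[0,1]$. This divides $F,\mathcal H,k,r$ and $\dot p$ by $\gamma(1+k+r)$ and does not change $\beta$. After multiplying the state by $\gamma$, we have $k$ bounded and $r\le1$. These changes preserve the hypotheses and the conclusion, up to the normalization (a).

By $(\mathbf A_4)$, there are now $K,\varepsilon>0$ such that

$$d(v,F(t,y'))\le K\|y-y'\|\quad\text{if } y,y'\in\varepsilon B,\ \ v\in F(t,y)\cap4B.\tag{4}$$

Decrease $\varepsilon$ so that $2K\varepsilon\le1$, $l$ is Lipschitz on $\varepsilon B$, and no admissible arc with $\|x\|_\infty\le\varepsilon$ has negative cost. Put
$$\Gamma(t)=\{(y,v):\ \|y\|\le\varepsilon,\ \|v\|\le4,\ v\in F(t,y)\},\qquad\psi_t(v)=4(\|v\|-r(t))_+ .$$
By $(\mathbf A_3)$ and $(\mathbf A_4)$, the function $d(v,F(t,y))$ is measurable in $t$ and continuous in $(y,v)$ for $\|y\|\le\varepsilon$. Hence $\Gamma$ has closed values and a measurable graph.

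*Step 1. Penalization.* Let $W\subset\mathbb R^{2n}\times L_2\times L_2$ consist of all $w=(e,y,v)$ with $e=(e_0,e_1)\in S\cap\varepsilon B$ and $(y(t),v(t))\in\Gamma(t)$ a.e. This set is closed and bounded, and it contains $0$. To each $w$ we attach the arc $x(t)=e_0+\int_0^tv$. For $\eta>0$ define
$$D(w)=\Big[(l(e)+\eta)_+^2+\|x(1)-e_1\|^2+\int_0^1\|x-y\|^2dt\Big]^{1/2},$$
$$P(w)=\int_0^1\Big(\tfrac12\|x\|^2+\psi_t(v)\Big)dt .$$
Then $D>0$ on $W$, because $D(w)=0$ would make $x$ an admissible arc with $\|x\|_\infty\le\varepsilon$ and cost at most $-\eta$.

Lemma 1 gives $u=(u^e,u^y,u^v)\in\eta\operatorname{conv}W$ and a minimizer $w=(e,y,v)$ of $D+P-(u|\cdot)$. All components of $u$ are $O(\eta)$, uniformly in $t$. Comparison with $0\in W$ gives $D(w)+P(w)=O(\eta)$. Since $\|\dot x\|\le4$, it follows that
$$\sigma:=D(w)\to0,\qquad\|x\|_\infty\to0,\qquad e\to0\qquad\text{as }\eta\to0 .$$
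From now on $\eta$ is small. Define
$$\lambda=\frac{(l(e)+\eta)_+}{\sigma},\qquad\xi=\frac{y-x}{\sigma},\qquad p(1)=\frac{e_1-x(1)}{\sigma},\qquad\dot p=x-\xi .$$
By the definition of $\sigma$,

$$\lambda^2+\|p(1)\|^2+\int_0^1\|\xi\|^2dt=1.\tag{5}$$

In particular $\pi:=p+u^v$ satisfies $\|\pi\|_\infty\le\sqrt2+o(1)\le2$.

*Step 2. Variation.* We have $D\le D^2/(2\sigma)+\sigma/2$, with equality at $w$. So $w$ also minimizes $D^2/(2\sigma)+P-(u|\cdot)$. Compare $w$ with any $(e',y',v')\in W$, whose arc is $x'$. Expanding the squares and integrating $(\dot p|x'-x)$ by parts, we get

$$\begin{aligned}0\le{}&\lambda\big(l(e')-l(e)\big)-\big((p(0),-p(1))+u^e\,\big|\,e'-e\big)-\int_0^1\big(Q_t(y',v')-Q_t(y,v)\big)dt\\&+C_\eta\big(\|e'-e\|+\|y'-y\|_{L_1}+\|v'-v\|_{L_1}\big)^2,\end{aligned}\tag{6}$$

where $C_\eta$ is a constant and
$$Q_t(y',v')=(\pi(t)|v')-\psi_t(v')-\frac{\|y'-x(t)\|^2}{2\sigma}+(u^y(t)|y').$$
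Varying $e$ alone gives a proximal subgradient of $\lambda l+I_S$ at $e$. By (F1),

$$(p(0),-p(1))+u^e\in\lambda\partial l(e)+N(S,e).\tag{7}$$

Varying $(y,v)$ alone shows that

$$(y(t),v(t))\ \text{ maximizes }Q_t\text{ on }\Gamma(t)\quad\text{a.e.}\tag{8}$$

Indeed, otherwise (F2) gives a selection of $\Gamma$ that improves $Q_t$ by at least some $\kappa>0$ on a set of positive measure. Using it on a subset of small measure $\tau$ turns (6) into $0\le-\kappa\tau+O(\tau^2)$, which is impossible.

Two comparisons in (8) bound $\xi$. By (4), $F(t,x(t))$ has a point of norm at most $K\|x(t)\|$. Comparison with it gives $2\|v(t)\|-4(\|v(t)\|-1)\ge-o(1)$, uniformly in $t$, so $\|v(t)\|\le3$. By (4) again, there is a $v'\in F(t,x(t))$ with $\|v'-v(t)\|\le K\|y(t)-x(t)\|\le1$. Then $(x(t),v')\in\Gamma(t)$, and (8) gives $\|y-x\|^2/(2\sigma)\le(6K+1)\|y-x\|$. Thus

$$\|\xi\|_\infty\le12K+2,\qquad\text{and so }\ y=x+\sigma\xi\to0\ \text{ uniformly}.\tag{9}$$

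*Step 3. The limit.* Take $\eta_j\to0$ and give the index $j$ to the objects just constructed. By (5) and (9), we may assume that $\lambda_j\to\lambda$ and that $p_j$ converges uniformly to a Lipschitz arc $p$. Since $\xi_j=x_j-\dot p_j$ and $v_j=\dot x_j$ are bounded,

$$(\xi_j,v_j)\to(-\dot p,0)\quad\text{weakly in }L_2.\tag{10}$$

Condition (b) follows from (7) and (F1).

Put $M_j(t)=(\pi_j(t)|v_j(t))-\psi_t(v_j(t))$. By (4), every $v'\in F(t,0)\cap r(t)B$ is a limit of points of $F(t,x_j(t))$. Hence (8) implies
$$\liminf_jM_j(t)\ge\sup\{(p(t)|v'):\ v'\in F(t,0)\cap r(t)B\}\ge0 .$$
On the other hand, $\int M_j\le\int(\pi_j|v_j)\to0$ by (10). By Fatou's lemma the supremum is zero a.e. So by (2), $(p(t)|\cdot)\le0$ on $\operatorname{conv}F(t,0)\cap r(t)B$, and by convexity on all of $\operatorname{conv}F(t,0)$. This is (c).

*Step 4. The inclusion.* Fix $t$ outside a null set and omit it from the notation. We claim that *every cluster point $(\xi,v)$ of $(\xi_j,v_j)$ satisfies*
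$$\|\xi\|\le K\|p\|\qquad\text{and}\qquad(\xi,v)\in\partial_c\mathcal H(0,p).$$

Pass to a subsequence converging to $(\xi,v)$. The graph of $F$ is closed, so $v\in F(0)$, and $(p|v)\le0$ by (c). Since $\liminf M_j\ge0$, we get $M_j\to0$ and $(p|v)=0$.

Fix $a\in\mathbb R^n$, and put $s_j=\sigma_j^2$ and $z_j=y_j-s_ja$. For large $j$, (8) gives
$$\sup\{(\pi_j|v'):\ v'\in F(z_j)\cap rB\}\le M_j-s_j(\xi|a)+o(s_j).$$
By (2), we may replace $F(z_j)$ here by its convex hull. By (4), $F(z_j)$ has a point of norm at most $K\|z_j\|\to0$. So (F3) provides $q_j$ with
$$\mathcal H(z_j,q_j)+r\|\pi_j-q_j\|\le M_j-s_j(\xi|a)+o(s_j).$$
The right side tends to zero and $\mathcal H(z_j,q_j)\ge-K\|z_j\|\|q_j\|$. Therefore $\pi_j-q_j\to0$ and $q_j\to p$. Once $\|\pi_j-q_j\|\le4$, we have $(\pi_j-q_j|v_j)\le r\|\pi_j-q_j\|+\psi(v_j)$, and hence

$$\mathcal H(z_j,q_j)\le(q_j|v_j)-s_j(\xi|a)+o(s_j).\tag{11}$$

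In the other direction, $v_j\in F(y_j)$ and (4) give

$$\mathcal H(y',q')\ge(q'|v_j)-K\|q'\|\,\|y'-y_j\|\qquad(y'\in\varepsilon B,\ q'\in\mathbb R^n).\tag{12}$$

At $(z_j,q_j)$, these two inequalities show that $\mathcal H(z_j,q_j)\to0$ and that $(\xi|a)\le K\|p\|\|a\|$. As $a$ is arbitrary, $\|\xi\|\le K\|p\|$.

Now let $(a,b,c)$ be Clarke tangent to the epigraph of $\mathcal H$ at $(0,p,0)$, and construct $z_j,q_j$ for this $a$. There are $(a_j,b_j,c_j)\to(a,b,c)$ with
$$\mathcal H(z_j+s_ja_j,\ q_j+s_jb_j)\le\mathcal H(z_j,q_j)+s_jc_j .$$
Since $z_j+s_ja_j=y_j+o(s_j)$, (12) bounds the left side below by $(q_j|v_j)+s_j(b|v)+o(s_j)$. With (11), this yields $(\xi|a)+(v|b)\le c$. The claim is proved.

By (10) and Mazur's theorem, $(-\dot p(t),0)$ lies a.e. in the closed convex hull of the cluster points of the bounded sequence $(\xi_j(t),v_j(t))$. So the claim implies (3).

Finally, suppose $\lambda=0$ and $p=0$. The claim then gives $\xi_j\to0$ a.e., and by (9) also in $L_2$. This contradicts (5). Hence $(\lambda,p)$ can be scaled to satisfy (a). ∎

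## 5 Nonsummable radii: a counterexample

**Theorem 2.** *There is a problem (1) in $\mathbb R^{12}$, with $l$ linear and each $F(t,x)$ having at most three points, for which $x_*=0$ is a global minimum and $(\mathbf A_1)$–$(\mathbf A_4)$ and $(\mathbf A_6)$ hold (with nonsummable radii), but no pair $(\lambda,p)$ with $\lambda\ge0$ and $p$ absolutely continuous satisfies* (a), (b) *and* (3).

The idea of looking for the obstruction in an irregular target set comes from Bressan's example [2] and from Sussmann's distinction between topological and limiting proofs [15].

**Proof.** We work on $[0,3]$, which can be rescaled to $[0,1]$.

*The dynamics.* The state is $x=(w,c,z,y,s)$, where $w=(w_0,\dots,w_3)\in\mathbb R^4$, $c,z\in\mathbb R^3$ and $y,s\in\mathbb R$. The coordinate vectors are written $\mathbf e_y,\mathbf e_{z_i}$, and so on. For $0<\tau\le1$, let $g(\tau,a,b)$ be the point of $[-\tau|b|,\tau|b|]$ nearest to $a/\tau$. This function is nondecreasing in $a$ and $\tau^{-1}$-Lipschitz in $(a,b)$, and

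$$|g(\tau,a,b)|\le\min\{|b|,\sqrt{|ab|}\}.\tag{13}$$

Put $F(0,x)=\{0\}$. For $t=i-1+\tau$ with $i\in\{1,2,3\}$, put
$$F(t,x)=\big\{\,2|c_i|\,\mathbf e_y,\ \ g(\tau,w_i,c_i)\,\mathbf e_{z_i}\pm\tau^{-1}\mathbf e_s\,\big\}.$$
Then $(\mathbf A_3)$ holds. The last two velocities have norm at least $1/\tau$, so $(\mathbf A_4)$ holds at $x_*=0$ with $k=2$ and $\beta=1$. For $\|x\|\le1$ we have $F(t,x)\subset(1+1/\tau)B$, so $(\mathbf A_6)$ holds with $\delta=R=1+1/\tau$.

*The target and the cost.* Below, $(i,j,m)$ denotes a permutation of $(1,2,3)$. For $c\ge0$ put
$$\theta(a,b)=\int_0^1g(\tau,a,b)\,d\tau,\qquad\zeta_i=z_i-\theta(w_i,c_i),\qquad\rho=\|w\|,$$
$$\omega_i=(1+c_i/\rho)^{-1/4},\qquad h_m=\rho\big[(\omega_i+\omega_j)^2+\omega_1\omega_2\omega_3\big],$$
with $h_m=0$ when $\rho=0$. The functions $\theta$ and $h_m$ are continuous. Since $0<\omega_i\le1$ and $0\le\rho\,\partial\omega_i/\partial\rho\le1/4$, each $h_m$ is Lipschitz in $w$, with a constant $L$ independent of $c$. Define the closed set
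$$\Sigma=\{(w,c,z):\ c\ge0,\ \ \zeta_i-\zeta_j\ge h_m\text{ for some }(i,j,m)\}.$$
The problem is to minimize $y(3)-w_0(3)$ over the trajectories of $F$ with
$$z(0)=0,\qquad y(0)=0,\qquad(w,c,z)(3)\in\Sigma .$$

*Optimality of zero.* The zero arc is admissible. Along any trajectory, $w$ and $c$ are constant. Suppose an admissible arc has negative cost, so that $0\le y(3)<w_0\le\rho$. Let $E_i$ be the set of $\tau$ for which the first velocity is used at time $i-1+\tau$. Then $2c_i\operatorname{meas}E_i<\rho$, and at the endpoint $\zeta_i=-\int_{E_i}g\,d\tau$. If $c_i=0$, then $\zeta_i=0$. Otherwise (13) gives
$$|\zeta_i|\le\frac\rho2\min\{1,\sqrt{\rho/c_i}\}\le\rho\,\omega_i^2 .$$
Thus $\zeta_i-\zeta_j\le\rho(\omega_i^2+\omega_j^2)<h_m$ for every permutation. The endpoint is not in $\Sigma$, a contradiction.

**Lemma 2.** *Let $\nu\in N(\Sigma,0)$. Either $\nu_z=0$ and $\nu_{w_0}=0$, or there is an $m$ with $\nu_{z_m}=0$ and $\nu_{c_m}<0$.*

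*Proof.* First let $\nu$ be a proximal normal at a point of $\Sigma$ where $\zeta_i-\zeta_j\ge h_m$. Its inner product with the initial velocity of any curve in $\Sigma$ starting there is nonpositive. The inequality $\zeta_i-\zeta_j\ge h_m$ is preserved in the directions
$$\pm\mathbf e_{z_m},\qquad\pm(\mathbf e_{z_i}+\mathbf e_{z_j}),\qquad\mathbf e_{z_i},\qquad\pm\mathbf e_{w_0}+L\mathbf e_{z_i}.$$
Hence

$$\nu_{z_m}=0,\qquad\mu:=\nu_{z_j}=-\nu_{z_i}\ge0,\qquad|\nu_{w_0}|\le L\mu.\tag{14}$$

Suppose $\mu>0$. Then some arbitrarily small changes of $z$ lead out of $\Sigma$. So $\rho>0$, and none of the six inequalities $\zeta_{i'}-\zeta_{j'}\ge h_{m'}$ holds strictly. Therefore

$$h_m=(\zeta_i-\zeta_m)+(\zeta_m-\zeta_j)\le h_j+h_i.\tag{15}$$

Increasing $c_m$ does not affect $\zeta_i-\zeta_j$. If $z_i$ changes by the same amount as $h_m$, we stay in $\Sigma$. This gives

$$\nu_{c_m}\le\mu\,\frac{\partial h_m}{\partial c_m}=-\frac\mu4\,\omega_i\,\omega_j\,\omega_m^5.\tag{16}$$

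Next, $g(\tau,a,c_i)=a/\tau$ when $|a|<2\rho<\tau^2c_i$. So on $(-2\rho,2\rho)$ the function $\theta(\cdot,c_i)$ increases at rate at least
$$A_i=\tfrac12\log\max\{1,c_i/(2\rho)\}.$$
Consequently $\zeta_i-\zeta_j\ge h_m$ is also preserved by small steps in the directions $-\mathbf e_{w_i}+(L-A_i)\mathbf e_{z_i}$ and $\mathbf e_{w_j}+(L-A_j)\mathbf e_{z_i}$. Thus

$$\mu\,(\max\{A_i,A_j\}-L)\le\|\nu\|.\tag{17}$$

An element of $N(\Sigma,0)$ is a limit of such normals, and we may keep the permutation fixed along the sequence. If $\mu\to0$, then (14) gives the first alternative.

If $\mu$ has a positive limit, (17) bounds $c_i/\rho$ and $c_j/\rho$. So $\omega_i$ and $\omega_j$ stay away from zero. So does $\omega_m$: otherwise (15), divided by $\rho$, would give $(\omega_i+\omega_j)^2\le\omega_i^2+\omega_j^2$ in the limit along a subsequence. Now (14) and (16) give the second alternative. ∎

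*Absence of multipliers.* Let $(\lambda,p)$ satisfy (b) and (3). On the $i$-th time interval the Hamiltonian is the locally Lipschitz function
$$\mathcal H_t(x,q)=\max\big\{\,2q_y|c_i|,\ \ q_{z_i}\,g(\tau,w_i,c_i)+|q_s|/\tau\,\big\}.$$
So only $p_{w_i}$ and $p_{c_i}$ can vary on that interval. By (b), the components $p_w,p_c,p_s$ vanish at $t=0$, we have $p_y=-\lambda$, and
$$\nu:=\lambda\mathbf e_{w_0}-(p_w,p_c,p_z)(3)\in N(\Sigma,0).$$
In particular, $\nu_{w_0}=\lambda$ and $\nu_z=-p_z$.

We claim that $p_{z_m}=0$ implies $p_{w_m}\equiv p_{c_m}\equiv0$. Fix $t$ in the $m$-th interval and let $q\to p(t)$.

* If $\lambda=0$, both entries of the maximum have Lipschitz constants in $x$ that tend to zero.
* If $\lambda>0$, then by (13) the second entry is the maximum for all $x$ once $q$ is near $p(t)$. Its Lipschitz constant in $x$ tends to zero.

In either case every element of $\partial_c\mathcal H_t(0,p(t))$ has zero $x$-component, and the claim follows from (3).

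The claim excludes the second alternative of Lemma 2. Hence $\lambda=0$ and $p_z=0$. Applying the claim for $m=1,2,3$ gives $p\equiv0$, so (a) fails. ∎

## 6 Discussion and open problems

The sketch in [9] needs an additional hypothesis at its last limit, where the truncation level $N$ tends to infinity. For the convexified problems, $(\mathbf A_4)$ bounds the adjoint velocities only in terms of $k(t)+\beta N$. Compactness calls for a summable bound independent of $N$, and $(\mathbf A_6)$ with unrestricted radii does not supply one.

We have used $(\mathbf A_6)$ as the identity printed in [9]. One might ask only for the inclusion "$\subset$", with $\delta$ smaller than $R$. Theorem 2 applies to that weaker assumption too. Theorem 1 is not claimed for it, since Step 4 needs the same ball on both sides of (2).

**Problem 1.** *Does Theorem 1 hold if the identity in $(\mathbf A_6)$ is weakened to this inclusion and $R$ is summable?*

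The counterexample depends on the irregular shape of $\Sigma$. This suggests a second question, which we also leave unanswered.

**Problem 2.** *Can summability be dropped from Theorem 1 when $l$ is smooth and $S$ is convex?*
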